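# When randomization protects tests for recurrent events in presence of terminal events and covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

### Abstract

In a randomized trial, censoring may depend on both treatment and covariates. Tests based on the Ghosh–Lin model are known to keep their asymptotic level, without a correct model for the covariates, if treatment acts additively on the censoring hazard and does not affect the terminal event. We determine which censoring mechanisms allow such protection for any test at all. The answer is a linear condition on four functions of the covariates: the censoring survival function and the censoring density in each arm. For the hypothesis of equal marginal means there are three regimes. The smallest detectable effect is of order $n^{-1/2}$ under additive hazards, and of order $n^{-1/3}$ when the four functions satisfy a more general linear relation. Otherwise there are effects of fixed size against which no valid test has power above its level, at any sample size. For the hypothesis of no effect on the whole event history, the linear relation is necessary and sufficient, and it gives the rate $n^{-1/2}$. The Cox model for censoring belongs to the last regime. Several models in which treatment prevents or postpones dropout belong to the middle one. We also give a test that does not need the coefficients of the relation, and show that the restriction on the terminal event cannot simply be dropped.

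## 1 Introduction

Trials with recurrent endpoints are often analysed through the marginal mean number of events, using the model of Lin et al. (2000) or, when there is a terminal event, that of Ghosh and Lin (2002). The primary test should keep its level because of the randomization, and not because a model for the covariates happens to be right. Censoring threatens this. When it depends on treatment and on prognostic covariates, the subjects who remain under observation in the two arms need not be comparable.

Sufficient conditions are known for particular tests. For the Cox score test they go back to Kong and Slud (1997) and DiRienzo and Lagakos (2001). Li and Small (2023) justified the log-rank test by randomization when censoring depends on treatment only. Blanche et al. (2023) used additive censoring hazards in binomial regression, and the fact that additive hazards preserve balance among those at risk is discussed by Aalen et al. (2015). Cortese and Scheike (2026, Section 5) treated the Ghosh–Lin model. They showed that the treatment coefficient converges to zero under the null hypothesis in two cases. In the first, the censoring model is correctly specified. In the second, the censoring hazard is additive in treatment and covariates, and treatment does not affect the terminal event.

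These results leave open whether additivity is a feature of the tests studied or a limit on every test. To our knowledge, no necessary and sufficient condition covering all tests has been given. We give one. The time axis splits, up to a nowhere dense set, into intervals of three types, and the size of the effects that a valid test can detect on an interval is as follows.

| Censoring on the interval | Equal marginal means | No effect on the event history |
|---|---|---|
| A: additive hazards | $n^{-1/2}$ | $n^{-1/2}$ |
| B: a common weight, but not additive | $n^{-1/3}$ | $n^{-1/2}$ |
| C: no common weight | no power against small fixed effects | no power against small fixed effects |

Common weights are defined in Section 3. Additivity is thus necessary for root-$n$ inference on marginal means, but it is not necessary for valid inference. The tests for type B use the subjects at the moment they are censored, together with those at risk. Absence of interaction on another scale is not enough, since the Cox model without interaction is of type C.

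Some of our tools are known. Hiding a latent variable in a continuous covariate is the device of Robins and Ritov (1997) and Shah and Peters (2020), and the resulting non-identifiability is in the tradition of Tsiatis (1975). The search for moment conditions that hold for every value of a latent variable is the functional differencing of Bonhomme (2012). Chamberlain (2010) found, for binary panels, that only one link function permits root-$n$ inference. Miao et al. (2018) test a causal null hypothesis through a linear relation among observable distributions. What is new here is the reduction of the censoring problem to a $4\times4$ matrix at each time, and the classification that follows.

## 2 Notation and models

Let $A\in\{0,1\}$ be the treatment, with $\pi_a=P(A=a)>0$. It is independent of a covariate vector $X$ whose distribution has no atoms. Let $N^*(t)=N^*(t\wedge D)$ count the recurrent events on $[0,\tau]$, where $D$ is the time of the terminal event. The censoring time $C$ is independent of $(N^*,D)$ given $(A,X)$. Put
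$$T=D\wedge C\wedge\tau,\quad Y(t)=I(T\ge t),\quad N(t)=N^*(t\wedge T),\quad N^C(t)=I(C\le t,\ C<D\wedge\tau).$$
We observe $n$ independent copies of $\{A,X,T,N,N^C\}$. In particular, $C$ is not observed after the terminal event. The letter $K$ denotes constants that do not depend on $n$ or on the size of the treatment effect.

### 2.1 Event histories

A history is a finite increasing sequence $h=(s_1,\dots,s_k)$ of event times. We write $dh$ for Lebesgue measure on each simplex, together with unit mass at the empty history $\emptyset$. A law for $(N^*,D)$ is described by the density $p(h,t)$ of being alive at time $t$ with history $h$. Define
$$\mathcal Rp(h,t)=p\{(h,t),t\},\qquad \mathcal Dp(h,t)=-\partial_tp(h,t)-\mathcal Rp(h,t),$$
where $(h,t)$ inside the braces is $h$ with a further event at $t$. These are the densities of a recurrent event and of the terminal event at $t$.

Fix $0<\underline\lambda<\bar\lambda/2$. We call $p\ge0$ *admissible* if $p(\emptyset,0)=1$, $p$ is Lipschitz in $t$, and
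$$0\le\mathcal Rp\le\bar\lambda p,\qquad 0\le \mathcal Dp\le\bar\lambda p. \tag{1}$$
These are exactly the laws whose intensities $\lambda_r=\mathcal Rp/p$ and $\lambda_d=\mathcal Dp/p$ are bounded by $\bar\lambda$. Any dependence on the history is allowed. We call $p$ *interior* if $\lambda_r\le\bar\lambda/2$ and $\underline\lambda\le\lambda_d\le\bar\lambda/2$. The survival function and the marginal rate are
$$S(t)=\int p(h,t)\,dh,\qquad r(t)=\int\mathcal Rp(h,t)\,dh,$$
so that $EN^*(t)=\int_0^tr(s)\,ds$.

Given $A=a$ and $X=x$, the law is an arbitrary admissible $p_a(\cdot\mid x)$. We consider three nested hypotheses, each required for all $x$:
$$H_S:\ p_1=p_0;\qquad H_M:\ r_1=r_0\text{ and }S_1=S_0;\qquad H_M^+:\ r_1=r_0 .$$
The second case of Cortese and Scheike (2026) concerns $H_M$.

### 2.2 Censoring models and valid tests

Let $G_a(t\mid x)=P(C>t\mid A=a,X=x)$ and $g_a=-\partial_tG_a$. We call the pair of curves $\{G_0(\cdot\mid x),G_1(\cdot\mid x)\}$ the censoring *profile* of $x$. Throughout, these curves are twice continuously differentiable with uniformly bounded derivatives. We also assume that $G_a$ is bounded away from zero, and that $g_a$ is bounded away from zero on each $[t,\tau]$ with $t>0$.

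A censoring model that leaves the covariate effect unspecified says which profiles may occur, but not which value of $x$ has which profile. Let $Q$ be the distribution of the profile of $X$, and let $\mathcal P(Q)$ contain all distributions as above with this $Q$. Such a model is then a union of classes $\mathcal P(Q)$.

Fix $\alpha\in(0,1)$. A test is *valid* for a hypothesis under $Q$ if its rejection probability is at most $\alpha$ at every member of $\mathcal P(Q)$ that satisfies the hypothesis. Our negative results hold even if $Q$ is known, so they hold in every model that contains $Q$.

We evaluate power in the simplest trials. In the *reference trial* $(p_0,p_1)$, the history in arm $a$ has law $p_a$ and the censoring time has survival function $\bar G_a=E_QG_a$, with density $\bar g_a$. Within each arm, the history, the censoring time and $X$ are independent. All our lower bounds on power also hold at the members of $\mathcal P(Q)$ with the same $(p_0,p_1)$. By the mixture argument of Appendix A, the worst power over those members is at most the power in the reference trial.

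## 3 Common weights

The subjects at risk at time $t$ in arm $a$ represent the survivors weighted by $G_a(t\mid X)$. The subjects censored at $t$ represent the survivors weighted by $g_a(t\mid X)$. We ask whether some combination of these two groups represents the same weighted population in both arms.

We say that $Q$ has a *common weight* at $t$ if there are nonrandom $\kappa(t)=(b_0,c_0,b_1,c_1)^T$ such that, almost surely,
$$v(t,X):=b_1G_1(t\mid X)+c_1g_1(t\mid X)=-\{b_0G_0(t\mid X)+c_0g_0(t\mid X)\},\qquad Ev(t,X)=1. \tag{2}$$
Put
$$W(t)=(G_0,g_0,G_1,g_1)^T(t\mid X),\qquad \Gamma(t)=E\{W(t)^{\otimes2}\},\qquad \gamma(t)=(0,0,\bar G_1,\bar g_1)^T(t).$$
Let $\Gamma_2(t)$ be the submatrix of $\Gamma(t)$ that corresponds to $(G_0,G_1)$.

A relatively open interval of $(0,\tau]$ is *regular* if the ranks of $\Gamma$, $[\Gamma,\gamma]$ and $\Gamma_2$ are constant on it.

**Lemma 1.** *At each $t$, exactly one of the following holds: $Q$ has a common weight, or there is a function $w(t)$ of the profile such that*
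$$E[wG_0]=E[wg_0]=0,\qquad E[(w-1)G_1]=E[(w-1)g_1]=0. \tag{3}$$
*On a compact subinterval of a regular interval, $\kappa$ or $w$ can be chosen bounded and with bounded derivative in $t$. The union of the regular intervals is dense.*

*Proof.* Condition (2) says that $\Gamma\kappa=0$ and $\gamma^T\kappa=1$. It can be solved exactly when $\gamma$ is outside the range of $\Gamma$, and then $\kappa=\gamma_\perp/|\gamma_\perp|^2$ with $\gamma_\perp=(I-\Gamma\Gamma^+)\gamma$ is a solution. Otherwise $w=W^T\Gamma^+\gamma$ satisfies $E[wW]=\gamma$, which is (3). Both cannot hold, since then $0=E[wW^T\kappa]=\gamma^T\kappa=1$.

The pseudo-inverse of a continuously differentiable matrix of constant rank is continuously differentiable. Finally, the rank of a continuous matrix is lower semicontinuous, and hence locally constant on a dense open set. ∎

Let $\mathcal A$ be the closed set of times at which $G_1(t\mid X)/G_0(t\mid X)$ is almost surely constant, that is, at which $\Gamma_2$ is singular. On $\mathcal A$, the function $v=G_0/\bar G_0=G_1/\bar G_1$ is a common weight. A regular interval is therefore of exactly one of three types:

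- **Type A:** it is contained in $\mathcal A$.
- **Type B:** it is disjoint from $\mathcal A$, and there is a common weight at each of its times.
- **Type C:** there is no common weight at any of its times.

**Example 1 (additive hazards).** The censoring hazard has the form $\lambda_c(t,X)+A\lambda^*(t)$ if and only if $\mathcal A=[0,\tau]$.

**Example 2 (prevented or postponed dropout).** Let $C_0$ be the dropout time under control, with arbitrary dependence on $X$. Suppose that a treated subject drops out with hazard $\nu(t)$ before $C_0$, with probability $\sigma(C_0)$ at $C_0$, and with hazard $\zeta(t)$ afterwards. With $R(t)=\exp(-\int_0^t\nu)$,
$$g_1=\nu RG_0+\sigma Rg_0+\zeta(G_1-RG_0).$$
Thus $g_1-\zeta G_1$ is a common weight, after normalization, whenever its mean is not zero.

If $\nu=\zeta=0$ and $\sigma\in(0,1)$ is constant, we obtain the relative risk model $1-G_1=\sigma(1-G_0)$, with $v=g_0/\bar g_0$. If $\nu=\sigma=0$ and $\zeta$ is constant, treatment postpones dropout by an exponential time, and $v=G_0/\bar G_0$. Both models are of type B wherever $G_1/G_0$ varies with $X$.

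**Example 3 (Cox model).** Let $G_a=\exp\{-Z\Lambda_a(t)\}$, where $Z=Z(X)$ has at least four points of support. If $\Lambda_0(t)\ne\Lambda_1(t)$, a nontrivial function
$$z\mapsto(d_1+d_2z)e^{-z\Lambda_0(t)}+(d_3+d_4z)e^{-z\Lambda_1(t)}$$
has at most three zeros, by Rolle's theorem. Hence $\Gamma(t)$ is nonsingular. In particular, if $\Lambda_1$ is a constant multiple of $\Lambda_0$ other than one, all of $(0,\tau]$ is of type C.

**Remark.** Any pair $(\bar G_0,\bar G_1)$ that satisfies our smoothness assumptions arises in Example 3. Take $Z$ uniform on $[1,2]$ and solve $Ee^{-Z\Lambda_a}=\bar G_a$. So, for tests that must be valid under the Cox model stratified by arm, the results for type C apply to every trial with independent censoring, on intervals where its two censoring curves differ.

## 4 Tests of no treatment effect

### 4.1 Equal marginal means

Let $J\subset[0,\tau]$ be a compact interval of positive length. A *proportional trial on $J$* is a reference trial in which both laws are interior, $S_1=S_0$, the intensity of the first event is at least $\underline\lambda$ on $J$, and
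$$r_1(t)=r_0(t)\exp\{\beta I(t\in J)\}.$$
For $J=[0,\tau]$ this is the Ghosh–Lin model.

**Theorem 1.**

*(a) Consider proportional trials on $[0,\tau]$. If $\mathcal A$ has positive Lebesgue measure, there are valid tests of $H_M$ with power at least $1-K/(n\beta^2)$. If $\mathcal A$ has measure zero, every sequence of valid tests of $H_M$ has limiting power at most $\alpha$ whenever $\beta_n=O(n^{-1/2})$.*

*(b) Consider proportional trials on a compact subinterval $J$ of a regular interval of type A or B. Put $\rho_n=n^{-1/2}$ for type A and $\rho_n=n^{-1/3}$ for type B. There are valid tests of $H_M$ with power at least $1-K\rho_n^2/\beta^2$. Every sequence of valid tests has limiting power at most $\alpha$ whenever $\beta_n=o(\rho_n)$.*

*(c) If $J$ lies in a regular interval of type C, there is $\beta_0>0$ with the following property. For every $n$, every valid test of $H_M$ has power at most $\alpha$ in every proportional trial on $J$ with $|\beta|\le\beta_0$.*

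The tests are based on the sample mean of
$$\psi_\eta=\frac1{\pi_A}\int_J\Big[b_A(s)+c_A(s)\,\frac{N^C(s+\eta)-N^C(s)}{\eta}\Big]\,dN(s). \tag{4}$$
Under additivity we can take $c_a=0$, and (4) compares weighted event counts. For type B, the second term measures the censoring rate immediately after an event. This rate must be estimated in a short window, which is the source of the cube root. The proof is in Appendix B.

### 4.2 No effect on the event history

Under $H_S$, whole histories can be compared, and no window is needed. Let $\mathcal H(t)$ be the observed history before $t$. For a measurable $\phi$ with $|\phi|\le1$, put
$$\psi=\frac1{\pi_A}\int_J\phi\{\mathcal H(t),t\}\,\{b_A(t)Y(t)\,dt+c_A(t)\,dN^C(t)\}. \tag{5}$$
For the negative results we take $p_0$ interior and write $p_1=p_0(1+z)$, where $z(\emptyset,0)=0$ and $z$ is Lipschitz in $t$. We put $\|z\|=\sup(|z|+|\partial_tz|)$.

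**Theorem 2.** *Let $J$ be a compact subinterval of a regular interval.*

*(a) For type A or B, the statistic (5) is bounded and has mean zero under $H_S$. It gives valid tests with power at least $1-K/(n\Delta^2)$ in every reference trial, where $\Delta=\int_J\int\phi\,(p_1-p_0)\,dh\,dt$.*

*(b) For type C, there is $\epsilon_0>0$ with the following property. For every $n$, every valid test of $H_S$ has power at most $\alpha$ whenever $\|z\|\le\epsilon_0$ and $z=0$ for $t\notin J$.*

*(c) If $(0,\tau]$ is a regular interval of type C, every sequence of valid tests of $H_S$ has limiting power at most $\alpha$ whenever $\|z_n\|=O(n^{-1/2})$.*

*(d) Every difference between the arms of a reference trial can be detected by valid tests of $H_S$, with power tending to one, if and only if $Q$ has a common weight on a dense set of times.*

The proof is in Appendix C.

With $J=[t_0,\tau]$, part (b) covers every treatment that, after $t_0$, multiplies the intensities of the terminal event and of the first few recurrent events by factors close to one. Part (c) covers such effects from time zero.

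Ghosh–Lin alternatives are also covered. Take $z=e^\beta-1$ for $h\neq\emptyset$, and
$$z(\emptyset,t)=-(e^\beta-1)\,\frac{S_0(t)-p_0(\emptyset,t)}{p_0(\emptyset,t)} .$$
Then $S_1=S_0$, $r_1=e^\beta r_0$ and $\|z\|=O(|\beta|)$.

**Remark.** Theorem 2 allows $\lambda_r\equiv0$, so it also applies to the ordinary comparison of two survival curves. Under Cox censoring with a hazard ratio other than one and an unspecified covariate effect, no valid test has power against the local alternatives in (c). No modification of the log-rank test can repair this.

### 4.3 Treatment effects on the terminal event

The tests based on (4) remain valid for $H_M^+$, but they use $Q$. Under additivity, $\lambda^*(t)$ can be recovered from the risk sets when $S_1=S_0$. The next result shows that nothing can replace this step when the effect of treatment on the terminal event is unrestricted.

**Theorem 3.** *Suppose that the censoring hazard $g_1/G_1$ is not almost surely constant under $Q$ at some time in $(0,t_0)$. Consider a test that is valid for $H_M^+$ under every profile distribution obtained from $Q$ by adding a term $A\lambda^*(t)$ to the censoring hazard. There is $\beta_0>0$, not depending on $n$ or on the test, such that its power is at most $\alpha$ in every reference trial with interior laws, no recurrent events before $t_0$, and $r_1=e^\beta r_0$ with $|\beta|\le\beta_0$.*

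The theorem applies in particular to additive $Q$. The proof is in Appendix D.

## 5 Unknown coefficients

In Example 2, the functions $\nu$, $\sigma$ and $\zeta$ will usually be unknown. When $S_1=S_0$, randomization allows them to be recovered from baseline covariates.

Choose functions $\phi_1(X),\phi_2(X),\phi_3(X)$ bounded by one. Let $B(t)$ be the $3\times4$ matrix with rows $E[\phi_j(X)S_0(t\mid X)W(t)^T]$. Define $\theta(t)$ by requiring that $\theta(t)^Ty$ be the determinant of $B(t)$ with $y^T$ appended as a fourth row. Put
$$v^*(t,X)=\theta_3(t)G_1(t\mid X)+\theta_4(t)g_1(t\mid X).$$
If there is a common weight and $B(t)$ has rank three, then $v^*$ is a nonzero multiple of it.

Take two disjoint groups of $m$ subjects from each arm, where $m$ is half the size of the smaller arm, rounded down. Divide $J$ into intervals $J_l$ of equal length $\ell\asymp m^{-1/2}$. Let $\phi=(\phi_1,\dots,\phi_4)^T$, with $\phi_4$ specified below. The columns of the matrix $\hat M_l$ are the averages of
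$$\ell^{-1}\!\int_{J_l}\phi\,Y\,dt\qquad\text{and}\qquad\ell^{-1}\!\int_{J_l}\phi\,dN^C$$
over the first and the second control group respectively, followed by the same two averages over the treated groups. Define $T_n=\ell\sum_l\det\hat M_l$.

**Theorem 4.** *Suppose that $S_1=S_0$ given $X$, and that $Q$ has a common weight at every $t\in J$. Conditionally on the treatment assignments, the following bounds hold.*

*(a) If $\phi_4$ is a function of $\{\mathcal H(t),t\}$ bounded by one, then*
$$E(T_n-\Delta_S)^2\le K/m,\qquad \Delta_S=\int_JE\Big[v^*\!\int\phi_4\,(p_1-p_0)\,dh\Big]dt .$$

*(b) If $\phi_4(t)$ is $\eta^{-1}$ times the number of events in $[t-\eta,t)$, with $\eta=m^{-1/3}$, then*
$$E(T_n-\Delta_M)^2\le Km^{-2/3},\qquad \Delta_M=\int_JE[v^*(r_1-r_0)]\,dt .$$

*The constant $K$ depends only on $\tau$, $J$, $\bar\lambda$ and the bounds on the derivatives of the profiles.*

Since $\Delta_S=0$ under $H_S$ and $\Delta_M=0$ under $H_M$, rejecting for large $|T_n|$ gives one test that is valid under all these $Q$ simultaneously. It detects $\Delta_S$ and $\Delta_M$ at the rates given in the table for type B. The proof is in Appendix E.

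## 6 Discussion

The results give a converse to the robustness of the Ghosh–Lin test in randomized trials. If the covariate effect on censoring is left unspecified, root-$n$ inference on marginal means requires additivity on a set of times of positive measure. A larger class of mechanisms still permits valid tests. Outside that class, power against small effects can only come from assumptions on how censoring varies with the covariates.

The distributions used in the negative results vary rapidly with $x$. Smoothness assumptions can exclude them, and the theorems say that some assumption of this kind is needed. Tests whose level is $\alpha+o(1)$ uniformly over $\mathcal P(Q)$ are subject to the same bounds, with $\alpha$ replaced by their size.

The terminal event is essential to the form of the answer. Because censoring is not observed after it, a null model can use the terminal event to change the composition of the survivors without leaving a trace. This is why only $G_a(t)$ and $g_a(t)$ enter the criterion, and not the values of the profile at later times. If censoring times remain known after the terminal event, as for the administrative component in Scheike et al. (2026), more is observed and our negative results do not apply as stated.

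We have determined rates and not constants. The tests are calibrated by Chebyshev's inequality and are conservative, and we have not studied them by simulation. The thresholds $\beta_0$ and $\epsilon_0$ depend on the size of $w$, and they are small when the four functions are close to having a common weight.

## Appendix

### Appendix A: Hiding the censoring profile

For each profile $u$, let $(p_0^u,p_1^u)$ be admissible laws that depend measurably on $u$. Let $\tilde P$ be the law of the observed data for a subject who draws an unobserved profile $U\sim Q$ independently of $(A,X)$. Given $(A,X,U)$, this subject has a history with law $p_A^U$ and, independently, a censoring time with the curve $G_A$ of $U$.

**Lemma 2.** *If $(p_0^u,p_1^u)$ satisfies a hypothesis for every $u$, then every test that is valid for this hypothesis under $Q$ rejects with probability at most $\alpha$ under $\tilde P^n$.*

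*Proof.* Choose measurable maps $F$ and $\Psi$ such that $F(X)$ is uniform on $(0,1)$ and $\Psi$ sends the uniform distribution to $Q$. Fix an integer $M$ and let $j(x)=\lceil MF(x)\rceil$. For $s\in[0,1]^M$, give $x$ the profile
$$u_s(x)=\Psi\big[\{MF(x)+s_{j(x)}\}\bmod1\big]$$
and the history laws $p_a^{u_s(x)}$. For every $s$, $u_s(X)$ has law $Q$. The resulting distribution $P_s$ therefore belongs to $\mathcal P(Q)$ and satisfies the hypothesis.

Now draw $s$ uniformly. Given covariates for which $j(X_1),\dots,j(X_n)$ are distinct, the profiles $u_s(X_i)$ are independent with law $Q$. Hence $\int P_s^n\,ds$ is within $n^2/M$ of $\tilde P^n$ in total variation. Let $M\to\infty$. ∎

Under $\tilde P$, the covariate $X$ is independent of the other observed variables. Their law in arm $a$ is determined by the two functions
$$y_a(h,t)=E_Q[p_a^U(h,t)G_a(t)],\qquad f_a(h,t)=E_Q[p_a^U(h,t)g_a(t)]. \tag{6}$$
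Indeed, $G_a\mathcal Dp=\mathcal D(pG_a)-pg_a$. The densities of being censored at $t$, of an observed terminal event at $t$, and of reaching $\tau$, each with history $h$, are therefore
$$f_a,\qquad \mathcal Dy_a-f_a,\qquad y_a(\cdot,\tau). \tag{7}$$
The reference trial has $y_a=p_a\bar G_a$ and $f_a=p_a\bar g_a$.

Let $\chi^2$ be the chi-squared divergence of $\tilde P$ from the reference trial, for one subject. By Lemma 2 and the Cauchy–Schwarz inequality, the power of a valid test in the reference trial is at most
$$\alpha+\{(1+\chi^2)^n-1\}^{1/2}. \tag{8}$$

### Appendix B: Proof of Theorem 1

**The tests.** Given $A=a$ and $X$, the integral in (4) has mean
$$E\int_J\Big[b_a(s)G_a(s\mid X)+\frac{c_a(s)}\eta\int_s^{(s+\eta)\wedge\tau}g_a(t\mid X)I(D>t)\,dt\Big]dN^*(s).$$
Three approximations each cost $O(\eta)$:

- replacing $g_a(t\mid X)$ by $g_a(s\mid X)$, since $g_a$ is Lipschitz;
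- replacing $I(D>t)$ by one, since $\lambda_d\le\bar\lambda$;
- ignoring the truncation at $\tau$, since $r_a\le\bar\lambda$.

By (2) and the independence of $A$ and $X$,
$$E\psi_\eta=\int_JE\big[v(s,X)\{r_1(s\mid X)-r_0(s\mid X)\}\big]ds+O(\eta).$$
The integral vanishes under $H_M^+$. In a proportional trial it equals $(e^\beta-1)\int_Jr_0$, whose absolute value is at least $|\beta|/K$. This also holds in the reference trial, where $G_a$ and $g_a$ are replaced by their means.

The increments of $N^*$ are stochastically dominated by those of a Poisson process of rate $\bar\lambda$, and $C$ is independent of $N^*$ given $(A,X)$. Therefore
$$E\psi_\eta^2\le KEN^*(\tau)^2+K\eta^{-2}E\big[\{N^*(C)-N^*(C-\eta)\}^2I(C\le\tau)\big]\le K/\eta .$$
With $\eta=n^{-1/3}$, the sample mean estimates the integral with mean squared error at most $Kn^{-2/3}$.

On $\mathcal A$ we take $b_a=(2a-1)/\bar G_a$ and $c_a=0$, and in part (a) we integrate over $\mathcal A$ instead of $J$. There is then no bias, and the mean squared error is at most $K/n$. Chebyshev's inequality gives the level and the power in both cases.

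**A family of null laws.** Take a proportional trial on $J$, and put $\delta=r_1-r_0$ and $\epsilon=\sup|\delta|\le K|\beta|$. Let $k_a(s,t,u)$, $s\le t$, be bounded and Lipschitz in $t$, with
$$k_0(s,s,u)-k_1(s,s,u)=1\qquad(s\in J). \tag{9}$$
Define $p_a^u=p_a+q_a^u$, where
$$q_a^u\{(s),t\}=\delta(s)k_a(s,t,u),\qquad q_a^u(\emptyset,t)=-\int_0^t\delta(s)k_a(s,t,u)\,ds,$$
and $q_a^u=0$ on histories with two or more events.

Since $\int q_a^u\,dh=0$, the survival functions are unchanged. The marginal rate becomes $r_a(s)+\delta(s)k_a(s,s,u)$, which by (9) is the same in both arms. Thus $H_M$ holds for every $u$.

To check admissibility, note that
$$\mathcal Dq_a^u\{(s),t\}=-\delta(s)\partial_tk_a,\qquad \mathcal Dq_a^u(\emptyset,t)=\int_0^t\delta(s)\partial_tk_a\,ds. \tag{10}$$
The functions $q_a^u$ and $\mathcal Dq_a^u$ vanish except at $h=\emptyset$ and at $h=(s)$ with $s\in J$. There, $p_a$ and $\mathcal Dp_a$ are bounded below. The function $\mathcal Rq_a^u$ vanishes except at $h=\emptyset$ with $t\in J$, where $\mathcal Rp_a$ is bounded below. Since $p_a$ is interior, (1) holds for $p_a^u$ provided that
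$$\epsilon\,\sup(|k_a|+|\partial_tk_a|)\le\epsilon_1, \tag{11}$$
where $\epsilon_1>0$ depends only on $\underline\lambda$, $\bar\lambda$ and $\tau$. We use three choices of $k_a$.

*First choice.* For $s$ in a set $L'$, take $k_0=1$ and $k_1=0$. This part of the perturbation does not depend on $u$, and by (10) it leaves the density of the terminal event unchanged. It is at most $\epsilon I(s\in L')$ at $h=(s)$ and at most $\epsilon|L'|$ at $h=\emptyset$. Its contribution to $\chi^2$ is at most $K\epsilon^2|L'|$.

*Second choice.* Let $L$ be compact and disjoint from $\mathcal A$. Let $\omega$ be a Lipschitz function that equals one on $L$ and has compact support disjoint from $\mathcal A$. On that support, put
$$\tilde w=(G_0,G_1)\,\Gamma_2^{-1}(0,\bar G_1)^T,$$
so that $E[(\tilde w-a)G_a]=0$ for $a=0,1$. For $s\in L$, take
$$k_a(s,t,u)=\omega(t)\Big(1-\frac{t-s}\eta\Big)_+\{\tilde w(t,u)-a\}.$$
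Condition (9) holds. Condition (11) holds for small $\epsilon$ if $\eta$ is a sufficiently large multiple of $\epsilon$.

This choice leaves $y_a$ unchanged. It changes $f_a$ by at most $K_L\,\epsilon\,I(t-s\le\eta)$ at $h=(s)$, and by at most $K_L\,\epsilon\eta$ at $h=\emptyset$. By (7), the density of an observed terminal event changes by the opposite amount. The changes occur only for $t$ in the support of $\omega$, which excludes $0\in\mathcal A$. Both reference densities are therefore bounded below where they occur. The contribution to $\chi^2$ is at most $K_L\epsilon^2\eta\le K_L\epsilon^3$.

*Third choice.* For type C, let $\omega$ be Lipschitz, equal to one on $J$, and compactly supported in the regular interval. Take
$$k_a(s,t,u)=\omega(t)\{w(t,u)-a\}.$$
Condition (9) holds, and (11) holds for small $\epsilon$ by Lemma 1. By (3), both functions in (6) are unchanged. Hence $\tilde P$ equals the law of the reference trial.

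**Conclusion.** The third choice and Lemma 2 prove (c). For (b), apply (8) with the first choice on $J$ for type A, and with the second choice on $J$ for type B.

For (a), suppose that the closed set $\mathcal A$ has measure zero. Given $t_*>0$, choose a compact $L$ disjoint from $\mathcal A$ whose complement $L'$ in $[0,\tau]$ has measure at most $t_*$. Use the second choice on $L$ and the first on $L'$. The two perturbations add, so
$$n\chi^2\le Kn\beta_n^2t_*+K_Ln|\beta_n|^3,$$
where $K$ does not depend on $L$. Apply (8), let $n\to\infty$, and then let $t_*\to0$. ∎

### Appendix C: Proof of Theorem 2

**(a)** The coefficients are bounded on $J$ by Lemma 1, so $\psi$ is bounded. Given $A=a$ and $X$, the integral in (5) has mean $\int_J\int\phi\,p_a\,(b_aG_a+c_ag_a)\,dh\,dt$. By (2),
$$E\psi=\int_JE\Big[v(t,X)\int\phi\,\{p_1-p_0\}(h,t\mid X)\,dh\Big]dt .$$
This is zero under $H_S$, and it equals $\Delta$ in a reference trial. Apply Chebyshev's inequality.

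**(b)** Use the same law in both arms,
$$p^u(h,t)=p_0(h,t)\{1+z(h,t)w(t,u)\},$$
where the product $zw$ is taken to be zero for $t\notin J$. Write $z^+=z\{(h,t),t\}$, and let $\lambda_r,\lambda_d$ be the intensities of $p_0$. The intensities of $p^u$ are
$$\lambda_r^u=\lambda_r\,\frac{1+z^+w}{1+zw},\qquad \lambda_d^u=\lambda_d+\lambda_r-\lambda_r^u-\partial_t\log(1+zw).$$
By Lemma 1, they differ from $\lambda_r$ and $\lambda_d$ by at most $K\|z\|$, and $\lambda_r^u\ge0$, when $\|z\|$ is small. Since $p_0$ is interior, $p^u$ is then admissible.

By (3), the functions in (6) are
$$y_0=p_0\bar G_0,\qquad f_0=p_0\bar g_0,\qquad y_1=p_0(1+z)\bar G_1,\qquad f_1=p_0(1+z)\bar g_1 .$$
So $\tilde P$ is the law of the reference trial, and Lemma 2 applies.

**(c)** Fix $t_*<\min(1,\tau)$. Let $\omega$ be zero on $[0,t_*^2]$, one on $[t_*,\tau]$, and linear in $\log t$ between. Then
$$\int t\,\omega'(t)^2\,dt=1/\log(1/t_*).$$
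Put $\epsilon=\|z_n\|$. For large $n$, the construction in (b) applies to $\omega z_n$ with $J=[t_*^2,\tau]$. It gives a law $\tilde P$ equal to the reference trial with $z=\omega z_n$. We compare this law with the reference trial with $z=z_n$.

The two laws in arm 1 differ by $p_0\tilde z$, where $\tilde z=(1-\omega)z_n$, and
$$|\tilde z|\le\epsilon I(t\le t_*),\qquad |\mathcal D(p_0\tilde z)|\le p_0\{K\epsilon I(t\le t_*)+|z_n\omega'|\}.$$
For large $n$, both $p_1$ and $\mathcal Dp_1$ are at least $p_0/K$. Since $|z_n(\emptyset,t)|\le\epsilon t$ and the probability of an event by time $t$ is at most $\bar\lambda t$, we have $\int p_0z_n^2\,dh\le K\epsilon^2t$. Therefore
$$\chi^2\le K\epsilon^2\{t_*+1/\log(1/t_*)\},$$
with $K$ not depending on $t_*$. Apply (8), let $n\to\infty$, and then let $t_*\to0$.

**(d)** Suppose that common weights exist on a dense set. Then every regular interval is of type A or B. The function $t\mapsto\int|p_1-p_0|\,dh$ is continuous by dominated convergence. If the arms differ, it is positive on some compact subinterval $J$ of a regular interval, since these intervals have dense union. Apply (a) with $\phi=\operatorname{sign}(p_1-p_0)$.

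Otherwise some interval has no common weight, and it contains a regular interval of type C. Apply (b) with any small nonzero $z$ supported there. ∎

### Appendix D: Proof of Theorem 3

By continuity, $G_1(t\mid X)$ and $g_1(t\mid X)$ are linearly independent for all $t$ in some compact interval $L\subset(0,t_0)$ of positive length. Inverting their Gram matrix gives a function $w^*(t,u)$ on $L$, bounded and with bounded derivative in $t$, such that
$$E[w^*G_1]=0,\qquad E[w^*g_1]=\bar G_1 .$$
Let $\omega$ be smooth, equal to zero before $L$ and to one after $L$. Replace the treated curve of each profile by
$$G_1^\beta=e^{\beta\omega}G_1,\qquad g_1^\beta=e^{\beta\omega}(g_1-\beta\omega'G_1).$$
This adds $-A\beta\omega'(t)$ to the censoring hazard. It defines a profile for small $|\beta|$, since $g_1$ is bounded below on $L$.

Take $p_0^u=p_0$ and
$$p_1^u=p_1\,e^{-\beta\omega}(1+\beta\omega'w^*).$$
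The factor multiplying $p_1$ does not depend on $h$. It leaves $\lambda_r$ unchanged and changes $\lambda_d$ by $O(|\beta|)$, so $p_1^u$ is admissible for small $|\beta|$. The factor equals $e^{-\beta}$ from $t_0$ onwards, and there are no events before $t_0$. The marginal rate is therefore $e^{-\beta}r_1=r_0$, and $H_M^+$ holds for every $u$.

Finally,
$$y_1=p_1E[(1+\beta\omega'w^*)G_1]=p_1\bar G_1,\qquad f_1=p_1E[(1+\beta\omega'w^*)(g_1-\beta\omega'G_1)]=p_1\bar g_1 .$$
So $\tilde P$ is the law of the reference trial. Apply Lemma 2 with the modified profile distribution. ∎

### Appendix E: Proof of Theorem 4

In case (a), put $\eta=1$. In both cases $E(|\phi_4|\mid A,X)\le K$ and $E(\phi_4^2\mid A,X)\le K/\eta$.

**The mean.** The columns of $\hat M_l$ are independent, so $ET_n=\ell\sum_l\det E\hat M_l$. The first three rows of $E\hat M_l$ form the average of $B(t)$ over $J_l$, and $B$ is Lipschitz. The fourth row is the average over $J_l$ of a bounded vector $M_4(t)$. Its entries for arm $a$ are $E[e_aG_a]$ and $E[e_ag_a]$, where
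$$e_a(t,X)=E\{\phi_4(t)I(D>t)\mid A=a,X\}$$
and $\phi_4$ is evaluated on the uncensored history. Hence
$$ET_n=\int_J\theta(t)^TM_4(t)\,dt+O(\ell).$$

By (2), $B(t)\kappa(t)=0$. If $B(t)$ has rank three, $\theta(t)$ spans its kernel and is a multiple of $\kappa(t)$. Otherwise $\theta(t)=0$. In both cases $\theta^TW=0$ almost surely, and so
$$\theta^TM_4=E[v^*(e_1-e_0)].$$
In case (a) this gives $ET_n=\Delta_S+O(\ell)$.

In case (b), the bound on $\lambda_d$ gives $e_a(t,X)=\eta^{-1}\int_{t-\eta}^tr_a(s\mid X)\,ds+O(\eta)$. Since $v^*$ is bounded and Lipschitz in $t$, and $r_a\le\bar\lambda$, we obtain $ET_n=\Delta_M+O(\eta)$.

**The variance.** Each of the 24 terms of the determinant contributes a four-sample U-statistic with kernel
$$k=\ell\sum_l\xi_{1l}\xi_{2l}\xi_{3l}\xi_{4l}.$$
Here $\xi_{jl}$ is an entry of column $j$ for a single subject, and exactly one of the four factors involves $\phi_4$.

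All entries have bounded first absolute moments. Their second moments are at most $K$ in the at-risk columns and $K/\ell$ in the censoring columns, with an extra factor $1/\eta$ for the entry that involves $\phi_4$. A subject is censored at most once, so its censoring entry is nonzero for at most one $l$.

For a nonempty set $V$ of columns, let $k_V$ be the conditional mean of $k$ given the subjects in those columns. If $V$ contains no censoring column, Jensen's inequality gives $Ek_V^2\le K/\eta$. If it contains $d\ge1$ censoring columns, at most one summand is nonzero, and $Ek_V^2\le K\ell^{1-d}/\eta$. The Hoeffding decomposition now gives
$$\operatorname{Var}(T_n)\le K\max_k\sum_{V\ne\emptyset}m^{-|V|}Ek_V^2\le\frac K{m\eta}\Big(1+\frac1{m\ell}\Big)\le\frac K{m\eta},$$
where the maximum is over the 24 kernels. Adding the squared bias proves both statements. ∎
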